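\documentclass[preprint,authoryear,3p,fleqn]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\inner}[2]{\langle #1, #2 \rangle_{\pi}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{On deciding whether a Markov chain can be uniformly improved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Markov chain Monte Carlo, a chain is called admissible if no other chain with the same invariant distribution lowers the asymptotic variance of some function without raising that of another. \citet{WC} completed the description of the admissible reversible chains: their graphs are the trees with at most one loop. In this paper, we determine the complexity of the same question without reversibility. Deciding whether a transition matrix can be improved is complete for the existential theory of the reals. In fact, the variance reductions that can be attained may form any compact set defined by rational polynomial inequalities, up to translation and scale. It is also NP-hard to distinguish an admissible chain on $n$ states from one with a uniform improvement that divides the average variance by $n^{1-\varepsilon}$. The main tool is a three-state attachment whose commute times are minimal, so that every better chain has to copy it.
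\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates the mean $\pi(f)$ of a function $f$ on a finite set $\mathcal I$ by averaging $f$ along a Markov chain $X_0,X_1,\dotsc$ with invariant distribution $\pi$. Many transition matrices $P$ serve this purpose, and they are usually compared through the asymptotic variance
\[
\nu(f,P)=\lim_{t\to\infty} t\,\mathbb E\Big[\frac1t\sum_{s=0}^{t-1}f(X_s)-\pi(f)\Big]^2 .
\]
Optimal matrices are known for the worst case over $f$ \citep{FHY,HLCH} and for the average case \citep{CCHP}. A matrix that is optimal in either sense may still be worse than the one in use for a particular function. One therefore looks for a uniform improvement, which raises no asymptotic variance and lowers at least one. A chain that has no uniform improvement is called admissible.

For reversible chains the subject is well understood. \citet{Peskun} improved a chain by moving probability off the diagonal, and \citet{MG} and \citet{NR} described when one reversible chain dominates another. \citet{SGS} and \citet{CH} used an antisymmetric perturbation to improve every reversible chain whose undirected graph has a cycle. \citet{WC} settled the remaining case, which had been conjectured by Chen and Hwang. Together, these results say that a reversible chain is admissible exactly when its graph is a tree with at most one loop.

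The perturbed chain is no longer reversible, so this criterion does not tell us whether it can be improved again. There are tools for comparing two given nonreversible chains \citep{SGS,AL,HM}, but they do not say whether a better chain exists. This leaves the general form of the two questions asked by Wu and Chen: which chains can be improved, and what does an improvement look like?

In this paper, we show that the first question is exactly as hard as deciding whether a system of polynomial equations has a real solution (Theorem~\ref{T2}). For the second question, we show that the possible gains can form the solution set of any such system in the unit cube (Theorem~\ref{T1}). For example, there is a rational transition matrix that can be improved, but by no rational matrix and by no small perturbation. These statements hold for chains that are arbitrarily close to reversible. They are in the spirit of the universality theorems of \citet{Mnev} and \citet{AAM} in geometry.

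The difficulty is not limited to artificial chains or small gains. We find the exact condition for admissibility of stratified sampling with many strata (Theorem~\ref{T3}). The condition is arithmetic, and it implies that even an improvement by a factor $n^{1-\varepsilon}$ in the average variance is NP-hard to detect (Theorem~\ref{T4}). It is known that optimizing the fundamental matrix over the chains supported on a prescribed graph contains the Hamiltonian cycle problem \citep{BEF,LE}. There the hardness comes from the prescribed graph. In our problem the competing chain may use any transition.

Section~2 collects the notation and some standard facts. The theorems are stated and proved in section~3, and section~4 concludes.

\section{Preliminaries}

All chains are finite and irreducible, and chains that are compared have the same invariant distribution. The graph of a chain has a directed edge from $x$ to $y$ when $p_{xy}>0$. From now on cycles are directed, and a loop counts as a cycle. We write $\inner{f}{g}=\sum_x\pi_xf(x)g(x)$ and $\|f\|^2=\inner{f}{f}$. The fundamental matrix is $Z=(I-P+\Pi)^{-1}-\Pi$, where every row of $\Pi$ is $\pi$.

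\begin{lem}\label{Lvar}
If $\pi(f)=0$ and $g=Zf$, then
\[
\nu(f,P)=2\inner{Zf}{f}-\|f\|^2=\sum_{x,y}\pi_xp_{xy}\,[g(y)-g(x)+f(x)]^2 .
\]
In particular, if $\nu(f,P)=0$, then $f$ sums to zero along every cycle.
\end{lem}

\begin{proof}
The first formula is classical; see \citet{KS} or Lemma~1 of \citet{WC}. Since $Pg=g-f$, both expressions equal $\|g\|^2-\|Pg\|^2$.
\end{proof}

The \emph{total variance} $\bar\nu(P)$ is the sum of $\nu(f,P)$ over an orthonormal basis of the functions with mean zero. On $n$ states, $\bar\nu(P)/(n-1)$ is the average of $\nu(f,P)$ over the unit sphere of these functions. For complex $f$, put $\nu(f,P)=\nu(\operatorname{Re}f,P)+\nu(\operatorname{Im}f,P)$, and define $\|f\|^2$ in the same way. With
\[
\varphi(\lambda)=\operatorname{Re}\frac{1+\lambda}{1-\lambda}=\frac{1-|\lambda|^2}{|1-\lambda|^2},
\]
Lemma~\ref{Lvar} gives
\begin{equation}\label{Espec}
\nu(f,P)=\varphi(\lambda)\|f\|^2\quad\text{if } Pf=\lambda f,\ \lambda\ne1,
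\qquad\text{and}\qquad
\bar\nu(P)=\sum_{\lambda\neq1}\varphi(\lambda).
\end{equation}
The sum runs over the eigenvalues of $P$ with their algebraic multiplicities.

It is convenient to describe a chain by $q_{xy}=\pi_xp_{xy}$ and to drop the normalization. A \emph{flow} is an irreducible nonnegative matrix $Q$ whose row $x$ and column $x$ have the same sum $\pi_x$, called the mass of $x$. Reversible chains correspond to symmetric flows. The Laplacian of $Q$ is $L=\operatorname{diag}(\pi)-Q$.

A vector whose entries sum to zero is called a \emph{charge}, and $[xy]$ denotes the charge $\one_x-\one_y$. For charges $a$ and $b$, define
\[
G(a,b)=a^Tg,\qquad\text{where } Lg=b .
\]
The solution $g$ exists and is unique up to a constant. The bilinear form $G$ is nondegenerate and determines $L$. The reversed flow $Q^T$ has the form $(a,b)\mapsto G(b,a)$. We put
\[
G^y(x,z)=G([xy],[zy]),\qquad R(x,y)=G([xy],[xy]).
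\]
When the total mass is one, $R(x,y)$ is the commute time between $x$ and $y$.

\begin{lem}\label{Lgreen}
Every flow has the following properties.
\begin{enumerate}[(a)]
\item $G^y(x,z)\ge0$. For $x,z\neq y$, it is positive if and only if $z$ can be reached from $x$ without visiting $y$.
\item For $x\neq y$, $R(x,y)\ge1/\pi_x$, with equality if and only if every cycle through $x$ contains $y$.
\item Both $G^y(x,z)$ and $G^y(z,x)$ lie between $R(y,z)-R(x,z)$ and $R(y,z)$.
\end{enumerate}
\end{lem}

\begin{proof}
The number $\pi_zG^y(x,z)$ is the expected number of visits to $z$ before hitting $y$, starting from $x$ and counting time zero; see Chapter~2 of \citet{AF}. This gives (a) and (b). By bilinearity,
\[
G^y(x,z)+G^z(x,y)=R(y,z)=G^y(z,x)+G^z(y,x).
\]
The upper bounds in (c) follow from (a). They show in turn that $G^z(x,y)$ and $G^z(y,x)$ are at most $R(x,z)$, which gives the lower bounds.
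\end{proof}

Split the states into two nonempty sets $K$ and $F$. The chain watched only while it is in $K$ is called the \emph{trace} on $K$. The matrix $W=L_{FF}$ has a nonnegative inverse. Define $U$ and $U_*$ by $L_{FK}=-WU$ and $L_{KF}=-U_*^TW$. Their rows are the distributions of the first state visited in $K$ by the chain and by its reversal. The trace is a flow with masses $(\pi_x)_{x\in K}$ and Laplacian $\hat L=L_{KK}-U_*^TWU$.

\begin{lem}\label{Ltrace}
If $\hat G$ is the form of the trace on $K$, then
\[
G(a,b)=\hat G\big(a_K+U^Ta_F,\;b_K+U_*^Tb_F\big)+a_F^TW^{-1}b_F .
\]
In particular, $\hat G$ is the restriction of $G$ to the charges supported on $K$.
\end{lem}

\begin{proof}
The equation $Lg=b$ is equivalent to $g_F=Ug_K+W^{-1}b_F$ and $\hat Lg_K=b_K+U_*^Tb_F$.
\end{proof}

\begin{definition}
We write $P'\succeq P$ if $\nu(f,P')\le\nu(f,P)$ for all $f$, and $P'\succ P$ if in addition the inequality is strict for some $f$. If such a $P'\succ P$ exists, then $P$ can be improved. Otherwise $P$ is admissible.
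\end{definition}

The same symbols are used for flows with equal masses, and we write $\Delta=G'-G$. By Lemma~\ref{Lvar}, $Q'\succeq Q$ if and only if $\Delta(a,a)\le0$ for all charges $a$. By Lemma~\ref{Ltrace}, this relation passes to traces.

Finally, $\ER$ is the class of decision problems that reduce in polynomial time to the solvability, over the reals, of a system of polynomial equations and inequalities with integer coefficients. It contains NP and is contained in PSPACE \citep{Canny}. We use two known complete problems.
\begin{itemize}
\item ETR-INV asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. It is $\ER$-complete \citep{AAM}.
\item 3-PARTITION asks whether integers $a_1,\dotsc,a_{3m}\in(B/4,B/2)$ with sum $mB$ can be divided into $m$ groups of sum $B$. It is NP-complete even when the numbers are written in unary \citep{GJ}.
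\end{itemize}

\section{Main results}

We first construct a chain whose competitors have very little freedom, and then encode polynomial equations in the freedom that remains. Stratified sampling is treated at the end of the section.

Let $Q'\succeq Q$. A charge $a$ is \emph{null} if $\Delta(a,a)=0$, and \emph{frozen} if $\Delta(a,b)=\Delta(b,a)=0$ for every charge $b$. Frozen charges form a linear space. Parts (a) and (b) of the next lemma are the argument that \citet{WC} applied to the leaves of a tree.

\begin{lem}\label{Lnull}
Let $Q'\succeq Q$ and $x\neq y$.
\begin{enumerate}[(a)]
\item If $a$ is null, then $\Delta(a,b)+\Delta(b,a)=0$ for all $b$. Hence the null charges form a linear space.
\item If every cycle of $Q$ through $x$ contains $y$, then the same holds for $Q'$, and $[xy]$ is null.
\item If $y$ is the only predecessor of $x$ in both flows, or the only successor of $x$ in both flows, then $[xy]$ is frozen.
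\end{enumerate}
\end{lem}

\begin{proof}
For (a), the function $s\mapsto\Delta(a+sb,a+sb)$ has a maximum at $s=0$. For (b), Lemma~\ref{Lgreen}(b) gives $1/\pi_x\le R'(x,y)\le R(x,y)=1/\pi_x$. For (c), let $y$ be the only predecessor. In both flows, $G^y(z,x)$ equals $1/\pi_x$ for $z=x$ and vanishes otherwise. Thus $\Delta(\cdot,[xy])=0$, and (a) gives $\Delta([xy],\cdot)=0$. The other case follows by reversing both flows.
\end{proof}

To attach a \emph{clamp} of size $\eta$ to a pair $(i,j)$ of distinct states, we subtract $\eta$ from each of $q_{ii}$, $q_{ij}$ and $q_{jj}$, and add three new states $u,e,v$ with
\[
q_{iu}=q_{vj}=2\eta,\qquad q_{ui}=q_{ue}=q_{ev}=q_{jv}=\eta .
\]
If no entry becomes negative, the result is a flow. The old states keep their masses, and the trace on them is the old flow.

Let $K\subset V$ be finite sets and fix $o\in K$. A flow on $V$ is called \emph{roomy} if $q_{oy}\ge1$ and $q_{yy}\ge1$ for all $y\in K$.

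\begin{lem}\label{Lclamp}
Let $Q_0$ be a symmetric roomy flow on $V$ whose graph stays connected when any one state of $K$ is deleted. Choose $\eta>0$ with $\eta|K|<1$ and $4\eta R_0(x,y)\le1$ for all $x,y\in V$. Let $Q$ be obtained by attaching a clamp of size $\eta$ to $(o,y)$ for every $y\in K\setminus\{o\}$.
\begin{enumerate}[(a)]
\item If $Q'\succeq Q$ and $Q_0'$ is its trace on $V$, then $Q_0'\succeq Q_0$, and all charges supported on $K$ are frozen for the pair $Q_0',Q_0$. If $Q_0'=Q_0$, then $Q'\not\succ Q$.
\item Every roomy $Q_0'\succeq Q_0$ for which these charges are frozen is the trace of some $Q'\succeq Q$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix one clamp $u,e,v$, attached to $(i,j)$, and replace $Q$ and $Q'$ by their traces on $V\cup\{u,e,v\}$. Then $Q$ is $Q_0$ with this single clamp. We show that $[ij]$ is frozen for the pair $Q_0',Q_0$.

We begin with some values of $G$. Starting from $u$, the chain $Q$ enters $V$ at $i$ or $j$ with equal probabilities, and starting from $v$ it enters at $j$. The reversed chain enters at $i$ from $u$, and at $i$ or $j$ with equal probabilities from $v$. In the order $u,e,v$,
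\[
W^{-1}=\frac1{4\eta}\begin{pmatrix}2&2&1\\0&4&2\\0&0&2\end{pmatrix}.
\]
For $x\in V$, Lemmas~\ref{Ltrace} and \ref{Lgreen}(c) therefore give
\begin{gather}
R(u,v)=\frac3{4\eta}+\frac{R_0(i,j)}4>\frac3{4\eta},\qquad
\max\{R(u,x),R(v,x)\}\le\frac1{2\eta}+\max R_0\le\frac3{4\eta},\label{Efar}\\
G([vu],[xi])=\tfrac12G_0^i(j,x),\qquad G([xj],[uv])=\tfrac12G_0^j(x,i).\label{Ehalf}
\end{gather}

In $Q$, every cycle through $u$ contains $i$, every cycle through $v$ contains $j$, and every cycle through $e$ contains $u$ and $v$. By Lemma~\ref{Lnull} the same is true in $Q'$, and all charges supported on $\{i,u,e,v,j\}$ are null. In particular, $R'(u,v)=R(u,v)$. Since $R'\le R$, \eqref{Efar} shows that $R'(u,v)$ exceeds both $R'(u,x)$ and $R'(v,x)$ for all $x\in V$.

By Lemma~\ref{Lgreen}(c) and (a), the states of $V\cup\{u\}$ can now all reach one another in $Q'$ without visiting $v$. If $e$ had both a predecessor and a successor other than $v$, it would lie on a cycle that avoids $v$. So $v$ is the only predecessor or the only successor of $e$. The same argument applies to $u$. Hence the only way through $e$ in $Q'$ is either $u\to e\to v$ or $v\to e\to u$.

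Reversing $Q'$ does not affect the relation $Q'\succeq Q$. It does not affect the desired conclusion either, because $G_0$ is symmetric. We may thus assume $u\to e\to v$. By Lemma~\ref{Lnull}(c), the charges $[eu]$ and $[ev]$ are frozen, and so is $[uv]$.

For $x\in V\setminus\{i\}$, it follows from \eqref{Ehalf} and the connectivity assumption that
\[
G'^{\,i}(v,x)\ge G'^{\,i}(v,x)-G'^{\,i}(u,x)=G'([vu],[xi])=\tfrac12G_0^i(j,x)>0 .
\]
Thus every state other than $i$ can be reached from $u$ in $Q'$ without visiting $i$. Since every cycle through $u$ contains $i$, the only predecessor of $u$ is $i$. Similarly, $G'^{\,j}(x,u)\ge\frac12G_0^j(x,i)>0$ for $x\in V\setminus\{j\}$. So every state other than $j$ can reach $v$ without visiting $j$, and the only successor of $v$ is $j$. By Lemma~\ref{Lnull}(c), $[iu]$ and $[vj]$ are frozen, and hence so is $[ij]=[iu]+[uv]+[vj]$.

The charges $[oy]$, $y\in K$, span all charges supported on $K$, which proves the first claim. If $Q_0'=Q_0$, then the charges supported on $V$ are null. Together with the null charges found in the clamps they span all charges, so $Q'\not\succ Q$.

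(b) Attach the same clamps to $Q_0'$ to obtain $Q'$. Apply Lemma~\ref{Ltrace} to the traces of $Q$ and $Q'$ on $V$. The two flows have the same matrices $W$, $U$ and $U_*$. Hence $\Delta(a,a)=(G_0'-G_0)(b,b_*)$, where $b$ and $b_*$ are charges on $V$ whose difference is supported on $K$. That difference is frozen, so $\Delta(a,a)=(G_0'-G_0)(b,b)\le0$.
\end{proof}

The states outside $K$ will come in pairs, and the freedom left in each pair will be a $2\times2$ matrix. Put
\[
g_+=\binom31,\qquad g_-=\binom13,\qquad g_0=\binom11,\qquad
J=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \delta=\frac1{20}.
\]
A real $2\times2$ matrix $A$ is called \emph{feasible} if its off-diagonal entries are nonpositive, $I+A$ has a nonnegative inverse, $(I+A)g_\pm\ge0$, and
\begin{equation}\label{Edom}
x^T(I+A)^{-1}x\le x^Tx\qquad\text{for all }x\in\mathbb R^2 .
\end{equation}
We write $A(g,g')=\max\{g^TAg',\,g'^TAg\}$. A condition involving $g_\pm$ is required once with $g_+$ throughout and once with $g_-$ throughout.

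\begin{lem}\label{Lblock}
A feasible matrix $A$ has nonnegative diagonal entries. Moreover, for $w,z,t\in[0,1]$:
\begin{enumerate}[(a)]
\item If $A(g_\pm,g_\pm)\le4\delta$ and $A(g_0,g_\pm)\le0$, then $A=\delta\xi J$ for some $\xi\in[0,1]$.
\item If $A(g_\pm,g_\pm)\le4\delta w-6\delta^2z$ and $A(g_0,g_0)\le-2\delta^2z$, then $z\le w^2$.
\item If $A(g_+,g_+)\le\delta z$, $A(g_-,g_-)\le\delta t$ and $A(g_+,g_-)\le-\delta w$, then $w^2\le zt$.
\end{enumerate}
In (b) and (c), $w=z=t=0$ forces $A=0$. Conversely, let $\xi,w\in[0,1]$, $z=w^2$ and $t=1$. Then the matrices
\begin{equation}\label{Ewit}
\delta\xi J,\qquad
\begin{pmatrix}\delta w&-2\delta w(1+\delta w)\\0&\delta w\end{pmatrix},\qquad
\delta gg^T\ \text{ with }\ g=\frac18\binom{3w+1}{-w-3}
\end{equation}
are feasible, have entries of absolute value at most $1/4$, and satisfy the hypotheses of (a), (b) and (c) respectively.
\end{lem}

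\begin{proof}
Let $Y=(I+A)^{-1}$. The signs of the entries give $(1+A_{11})Y_{11}\ge1$, and \eqref{Edom} gives $Y_{11}\le1$. Hence $A_{11}\ge0$, and likewise $A_{22}\ge0$. Also $\det(I+A)=(1+A_{22})/Y_{11}>0$.

Put $\alpha=(A_{11}+A_{22})/2\ge0$ and $\beta=-(A_{12}+A_{21})/2\ge0$. Taking $x=g_0$ in \eqref{Edom}, we get $1+\alpha+\beta\le\det(I+A)\le(1+\alpha)^2$, so that
\begin{equation}\label{Epar}
\beta\le\alpha+\alpha^2 .
\end{equation}
The average of $A(g_+,g_+)$ and $A(g_-,g_-)$ is $10\alpha-6\beta$, and in each of (a), (b) and (c) it is at most $4\delta$. From $(I+A)g_\pm\ge0$ we get $6\beta\le2+2\alpha$. Thus $8\alpha\le2+4\delta$ and $\alpha\le1/3$. Now \eqref{Epar} gives $6\beta\le8\alpha$, and therefore
\begin{equation}\label{Esmall}
0\le2\alpha\le10\alpha-6\beta\le4\delta .
\end{equation}
If $w=z=t=0$ in (b) or (c), then $10\alpha-6\beta\le0$. Hence $\alpha=\beta=0$ and $A=0$.

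(a) Put $\sigma=-g_0^TAg_0=2(\beta-\alpha)$. Since $4g_0=g_++g_-$, we have $\sigma\ge0$. By \eqref{Epar} and \eqref{Esmall}, $\sigma\le8\delta^2$. The two entries of $Ag_0$ have sum $-\sigma$, and the inequalities $g_\pm^TAg_0\le0$ say that they differ by at most $2\sigma$. The same holds for $A^Tg_0$. Taking $x=(I+A)g_0$ in \eqref{Edom}, we obtain $\sigma\le|Ag_0|^2\le\frac52\sigma^2$. This forces $\sigma=0$, so $Ag_0=A^Tg_0=0$ and $A=A_{11}J$. Finally, $4A_{11}=A(g_+,g_+)\le4\delta$.

(b) Put $\sigma=\beta-\alpha-\delta^2z$. The hypotheses give $\sigma\ge0$ and $\alpha\le\delta w+\frac32\sigma$. By \eqref{Epar} and \eqref{Esmall},
\[
\delta^2z+\sigma\le\alpha^2\le\delta^2w^2+\tfrac32\sigma(\alpha+\delta w)\le\delta^2w^2+\sigma .
\]

(c) The eigenvalues of $I+A$ are real because $A_{12}A_{21}\ge0$. They are positive because the trace and the determinant are. By \eqref{Edom} they are at least $1$, so $\det A\ge0$. In the basis $g_+,g_-$ this reads
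\[
(g_+^TAg_+)(g_-^TAg_-)\ge(g_+^TAg_-)(g_-^TAg_+)\ge\delta^2w^2 .
\]
The two factors on the left have a nonnegative product and, by \eqref{Esmall}, a nonnegative sum. So both are nonnegative, and their product is at most $\delta^2zt$.

For the converse, the matrices in \eqref{Ewit} have nonnegative diagonal entries, nonpositive off-diagonal entries, and all entries of absolute value at most $3\delta<1/4$. This gives every condition of feasibility except \eqref{Edom}. The first and third matrices are symmetric and positive semidefinite, so they satisfy \eqref{Edom}. For the second, the symmetric part of $(I+A)^{-1}$ has eigenvalues $1$ and $(1-\delta w)/(1+\delta w)$. The hypotheses of (a) follow from $Jg_0=0$ and $g_\pm^TJg_\pm=4$. Those of (b) hold with equality. So do those of (c), since $g_+^Tg=w$ and $g_-^Tg=-1$.
\end{proof}

We next link such matrices by linear inequalities. Let $F$ be a finite set divided into pairs, called blocks. A \emph{test} is a triple $(h,h',\gamma)$, where $\gamma\ge0$ is rational and $h,h'\in\mathbb Q^F$ are nonnegative combinations of $g_+$ and $g_-$ on each block. A matrix $N$ \emph{passes} the test if $h^TNh'\le\gamma$ and $h'^TNh\le\gamma$.

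\begin{lem}\label{Ltest}
Consider a finite list of tests. For every block, assume that the list contains the test $(g_0,g_0,1)$ supported on that block, and that both $g_+$ and $g_-$ occur as restrictions of test vectors to it. Then one can construct in polynomial time a rational $\kappa>0$ and a rational flow $Q$ on a set containing $F$, with equal masses on $F$, such that the following hold.
\begin{enumerate}[(a)]
\item To each $Q'\succeq Q$ there corresponds a block diagonal matrix $N$ that has feasible blocks, passes all tests, and satisfies
\begin{equation}\label{Egain}
\Delta(a,a)=\kappa^{-1}a^T\big[(I+N)^{-1}-I\big]a
\end{equation}
for all charges $a$ supported on $F$. If $N=0$, then $Q'\not\succ Q$.
\item Every block diagonal $N$ that has feasible blocks, passes all tests, and has entries of absolute value at most $1/4$ corresponds to some $Q'\succeq Q$.
\end{enumerate}
\end{lem}

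\begin{proof}
Let $K$ consist of a state $o$ and of two states $y,y'$ for each test $(h,h',\gamma)$. Put $h_y=h$ and $h_{y'}=h'$. Let $\kappa$ be twice the largest entry of $\sum_{y\ne o}h_y$, and put $h_o=\kappa\one-\sum_{y\neq o}h_y$. The entries of $h_o$ lie in $[\kappa/2,\kappa]$. Let $H$ be the $F\times K$ matrix with columns $h_y$, and let $\Omega=1+\kappa|F|$.

Define a symmetric flow $Q_0$ on $V=F\cup K$ as follows. Its $F\times K$ part is $H$, and there is no flow between distinct states of $F$. The flow between the two states of a test is $\gamma/\kappa$, and between any other two distinct states of $K$ it is $\Omega$. The diagonal entries are at least $\Omega$ and are chosen so that all masses are equal.

The graph on $K$ has at least five vertices and lacks at most a matching, and each state of $F$ has at least three neighbors in $K$. Thus Lemma~\ref{Lclamp} applies. Let $Q$ be the flow that it provides, with $\eta$ rational. In the notation of Lemma~\ref{Ltrace}, the flow $Q_0$ has $W=\kappa I$ and $U=U_*=H/\kappa$.

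(a) Let $Q_0'$ be the trace of $Q'$ on $V$, and define $N$ by $W'=\kappa(I+N)$. By Lemma~\ref{Lclamp}, the charges on $K$ are frozen. Compare the formulas of Lemma~\ref{Ltrace} for $Q_0$ and $Q_0'$. Taking both charges on $K$ shows that the two traces on $K$ coincide. Taking one charge on $K$ and the other equal to $[xo]$ with $x\in F$ then shows that $U'=U$ and $U_*'=U_*$, since $\hat G$ is nondegenerate. Consequently,
\begin{equation}\label{Eflow}
Q_0'=Q_0+\begin{pmatrix}-\kappa N&NH\\H^TN&-\kappa^{-1}H^TNH\end{pmatrix},
\qquad
(G_0'-G_0)(a,b)=\kappa^{-1}a_F^T\big[(I+N)^{-1}-I\big]b_F ,
\end{equation}
where $F$ is listed before $K$. This proves \eqref{Egain}, and the claim about $N=0$ follows from Lemma~\ref{Lclamp}(a).

The entries of $Q_0'$ are nonnegative. Hence the off-diagonal entries of $N$ are nonpositive, $(I+N)h_y\ge0$ for all $y\in K$, and $N$ passes all tests. Take $h_y$ equal to $g_0$ on one block and zero elsewhere. Then $N_{xx'}=0$ whenever $x'$ is in that block and $x$ is not. So $N$ is block diagonal, and each block $A$ satisfies $(I+A)g_\pm\ge0$. The inverse of $I+N$ is nonnegative because that of $W'$ is. Finally, $a_F$ is arbitrary in \eqref{Eflow}, so $Q_0'\succeq Q_0$ gives \eqref{Edom}.

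(b) Define $Q_0'$ by the first formula in \eqref{Eflow}. Since $H\one=\kappa\one$, the row and column sums are unchanged. On each block the two entries of $h_y$ are within a factor $3$ of each other. Hence $(I+N)h_y$ and $(I+N^T)h_y$ are nonnegative, and they are positive for $y=o$. The entries between distinct states of $F$ are nonnegative by feasibility. Those between the two states of a test are nonnegative because $N$ passes it. Every other entry was at least $\Omega$ and changes by at most $\kappa|F|$.

Thus $Q_0'$ is an irreducible roomy flow. It has the same $U$, $U_*$ and trace on $K$ as $Q_0$, so the second formula in \eqref{Eflow} holds. This shows that $Q_0'\succeq Q_0$ and that the charges on $K$ are frozen. Lemma~\ref{Lclamp}(b) completes the proof.
\end{proof}

\begin{thm}\label{T1}
Let $S$ be the set of solutions in $[0,1]^r$, possibly empty, of finitely many polynomial equations and weak inequalities with rational coefficients. There exist an aperiodic transition matrix $P$ with rational entries, functions $f_1,\dotsc,f_r$ with values in $\{0,\pm1\}$, and a rational $c>0$ such that
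\[
\Big\{\big(\nu(f_i,P)-\nu(f_i,P')\big)_{i=1}^r\;:\;P'\succ P\Big\}=cS .
\]
For any given $\varepsilon>0$, one can require that $\sum_{x,y}|\pi_xp_{xy}-\pi_yp_{yx}|<\varepsilon$. If $\varepsilon$ is fixed and the polynomials have degree at most two, then $P$ can be computed in polynomial time.
\end{thm}

\begin{proof}
Let $y_1,\dotsc,y_r$ be the coordinates. Add variables $\xi_i\in[0,1]$ and equations
\begin{equation}\label{Emob}
y_i(1+2\delta\xi_i)=2\xi_i .
\end{equation}
For $y_i\in[0,1]$, such an equation has exactly one solution $\xi_i$, and it lies in $[0,1]$. Now introduce further variables in $[0,1]$ for averages, squares and products, using the identity $xy=2\big(\frac{x+y}2\big)^2-\frac12(x^2+y^2)$. In this way $S$ becomes the projection of the solution set of a system made of linear inequalities and \emph{squarings} $z=w^2$.

Add one more variable $t\in[0,1]$, and multiply the constant term of every linear inequality by $t$. Add the squaring $t=t^2$, and the inequality $\xi\le t$ for every variable $\xi$. In a solution of the new system, either all variables vanish, or $t=1$ and the remaining variables solve the old system.

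Take one block for each variable $\xi$, and impose on it the hypotheses of Lemma~\ref{Lblock}(a). These are tests, and they make the block equal to $\delta\xi J$. We read the value of the variable from this formula. Take two further blocks for each squaring $z=w^2$, and impose on them the hypotheses of Lemma~\ref{Lblock}(b) and (c) respectively. Impose the linear inequalities as well. Each of these last conditions has the form
\[
A(g,g')+\sum_\xi c_\xi\,\xi\le0 ,
\]
where $A$ is one of the further blocks and the first term may be absent. Since $g_+^TJg_\pm=\pm4$, it is expressed by the following test $(h,h',0)$. On the block of $A$, take $h=g$ and $h'=g'$. On the block of a variable with $c_\xi\neq0$, take $h=|c_\xi|g_+/(4\delta)$, and take $h'=g_+$ or $g_-$ according to whether $c_\xi$ is positive or negative. Both vectors vanish elsewhere. Finally, add the test $(g_0,g_0,1)$ for each block.

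Let $Q$ be the flow given by Lemma~\ref{Ltest}, and let $P$ be its transition matrix. It has loops, so it is aperiodic. The flow is symmetric apart from the clamps, and $\eta$ can be made as small as we wish. This gives the bound involving $\varepsilon$. For degree at most two, every step takes polynomial time.

Let $f_i$ equal $1$ and $-1$ on the two states of the block of $\xi_i$, and $0$ elsewhere. It has mean zero. For every $P'\succeq P$, Lemma~\ref{Lvar} and \eqref{Egain} give
\begin{equation}\label{Eread}
\nu(f_i,P)-\nu(f_i,P')=c\,\frac{2\xi_i}{1+2\delta\xi_i},
\end{equation}
with a rational $c>0$ that depends on neither $i$ nor $P'$.

Suppose that $P'\succ P$. By Lemmas~\ref{Ltest}(a) and \ref{Lblock}, the values read from $N$ satisfy the linear inequalities, and $z\le w^2\le zt\le z$ for each squaring. So they solve the system. If $t=0$, then all variables vanish and $N=0$ by Lemma~\ref{Lblock}, which contradicts $P'\succ P$. Hence $t=1$ and $y\in S$. By \eqref{Emob} and \eqref{Eread}, the vector of gains is $cy$.

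Conversely, extend $y\in S$ to a solution with $t=1$, and fill the blocks with the matrices \eqref{Ewit}. The resulting $N$ passes all tests. Lemma~\ref{Ltest}(b) gives $P'\succeq P$ with the vector of gains $cy$. The block of $t$ is $\delta J$, so \eqref{Egain} shows that $P'\succ P$.
\end{proof}

\begin{thm}\label{T2}
Deciding whether a transition matrix with rational entries can be improved is $\ER$-complete. For each fixed $\varepsilon>0$, this remains true for aperiodic matrices with $\sum_{x,y}|\pi_xp_{xy}-\pi_yp_{yx}|<\varepsilon$.
\end{thm}

\begin{proof}
After its variables are halved, an instance of ETR-INV defines a set $S\subset[0,1]^r$ by polynomials of degree at most two. The matrix of Theorem~\ref{T1} can be improved if and only if $S$ is nonempty. This proves hardness.

For membership, put $D=\operatorname{diag}(\pi)$. By Lemma~\ref{Lvar}, $P$ can be improved if and only if there are a stochastic matrix $P'$ and real matrices $Z'$ and $Y\ne0$ with
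\[
\pi P'=\pi,\qquad (I-P'+\Pi)(Z'+\Pi)=I,\qquad D(Z-Z')+(Z-Z')^TD=Y^TY .
\]
The first two equations imply that $P'$ is irreducible. This is a polynomial system of polynomial size.
\end{proof}

\begin{rmk}
By Theorem~\ref{T2}, admissibility has no certificates that can be checked in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$. Improvability has none unless $\mathrm{NP}=\ER$.
\end{rmk}

\begin{rmk}
Let $\theta\in(0,1)$ be algebraic. Its minimal polynomial and a rational isolating interval define $S=\{\theta\}$. The corresponding $P$ is rational and can be improved, and every improvement lowers $\nu(f_1,\cdot)$ by exactly $c\theta$. Now $\nu(f_1,P')$ is a rational function of $P'$ with rational coefficients, and it is continuous at $P$. So no improvement is close to $P$, and the entries of every improvement generate a field that contains $\theta$.
\end{rmk}

The gains in Theorem~\ref{T1} may be small, and the proof relies on the requirement that no variance increases at all. We now turn to a familiar sampler for which neither feature is needed. We use the following quantitative version of the Perron--Frobenius description of eigenvalues on the unit circle.

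\begin{lem}\label{Lper}
Let $M\ge2$ be an integer, and let $T$ be a transition matrix whose invariant probabilities are multiples of $1/M$. Suppose that $\varphi(\lambda)\le3$ for all eigenvalues $\lambda\ne1$, and that some eigenvalue $\Lambda\ne1$ satisfies $1-|\Lambda|\le M^{-10}/8$. Then there is exactly one root of unity of order at most $M$ within distance $M^{-2}$ of $\Lambda$. Its order $d$ is at least $2$, and the states can be divided into $d$ sets of equal probability.
\end{lem}

\begin{proof}
Write $\pi$ and $q$ for the invariant distribution and the flow of $T$. There are at most $M$ states, so $\bar\nu(T)\le3(M-1)$ by \eqref{Espec}. The function $f=\one_x/\pi_x-\one_y/\pi_y$ has $\|f\|^2\le2M$ and $\nu(f,T)\le\bar\nu(T)\|f\|^2$. Hence the commute time $R(x,y)=\inner{Zf}{f}$ is at most $3M^2$.

Each commute leaves any given set that contains $x$ but not $y$. So the flow out of every nonempty proper subset is at least $1/(3M^2)$, and it is carried by at most $M^2/4$ edges. Call an edge \emph{heavy} if $q_{xy}\ge M^{-4}$. It follows that the heavy edges form a strongly connected graph on all the states.

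Now let $Tf=\Lambda f$, with $\max|f|=f(x_0)=1$. Then
\[
\sum_{x,y}q_{xy}|f(y)-\Lambda f(x)|^2=(1-|\Lambda|^2)\|f\|^2\le M^{-10}/4 .
\]
Thus $|f(y)-\Lambda f(x)|\le M^{-3}/2$ on every heavy edge. Along a heavy walk of length $\ell\le M$ from $x$ to $y$,
\begin{equation}\label{Ewalk}
|f(y)-\Lambda^\ell f(x)|\le M^{-2}/2 .
\end{equation}
Taking $x=x_0$, we see that $|f|\ge1/2$ everywhere. Applying \eqref{Ewalk} to a heavy cycle of length $\ell$ then gives $|1-\Lambda^\ell|\le M^{-2}$. The binomial series shows that $|(1+s)^{1/\ell}-1|\le|s|$ for $|s|\le1$. So $\Lambda$ is within $M^{-2}$ of an $\ell$th root of unity $\omega$.

Distinct roots of unity of order at most $M$ are at least $4M^{-2}$ apart. Hence $\omega$ is unique, and its order $d$ divides the length of every heavy cycle. If $\omega=1$, then \eqref{Ewalk} gives $|f(y)-1|\le M^{-2}/2+M^{-1}<1$ for all $y$, which contradicts $\pi(f)=0$. So $d\ge2$.

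The states therefore fall into $d$ cyclically ordered classes, with every heavy edge leading from one class to the next. The probabilities of two consecutive classes differ by at most the total flow on the other edges, which is at most $M^{-2}$. Being multiples of $1/M$, they are equal.
\end{proof}

Let a space of $n$ states be divided into strata $V_1,\dotsc,V_k$, each of probability $1/k$. The \emph{stratified sampler} visits the strata in cyclic order and draws independently in each. That is, $p_{xy}=k\pi_y$ for $x\in V_l$ and $y\in V_{l+1}$, with indices modulo $k$. If $E$ is the conditional expectation given the stratum, then
\begin{equation}\label{Estrat}
\nu(f,P)=\|f-Ef\|^2,\qquad \bar\nu(P)=n-k .
\end{equation}
We call the sampler \emph{divisible} if there is a $d\ge2$ such that every stratum can be divided into $d$ sets of equal probability.

\begin{thm}\label{T3}
Let $P$ be a stratified sampler with $k$ strata, in which every $k\pi_x$ is a multiple of $1/M$ for an integer $M\ge2$. Let $C\ge1$, and suppose that $k\ge160\,CM^{10}$. Then $P$ can be improved if and only if it is divisible. If it is not divisible, then every $P'$ with $\nu(f,P')\le C\nu(f,P)$ for all $f$ satisfies
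\[
\bar\nu(P')\ge\big[1-2\exp(-k/(2C))\big]\,\bar\nu(P).
\]
\end{thm}

\begin{proof}
If $P$ is divisible, then by \eqref{Estrat} the sampler with the $dk$ finer strata improves it. Suppose that $P$ is not divisible and that $\nu(f,P')\le C\nu(f,P)$ for all $f$.

The function $\one_{V_l}-1/k$ has asymptotic variance zero under $P$, and hence under $P'$. By Lemma~\ref{Lvar}, every cycle of $P'$ of length $\ell$ visits $V_l$ exactly $\ell/k$ times. Expand $\det(I-sP')$ over collections of disjoint cycles. Its value does not change if, instead of multiplying all rows of $P'$ by $s$, we multiply only the rows in $V_l$ by $s^k$. No cycle avoids $V_l$, so the principal minor on the complement of $V_l$ equals $1$. Taking the Schur complement, we obtain
\[
\det(I-sP')=\det(I-s^kT_l),
\]
where $T_l$ is the transition matrix of the trace of $P'$ on $V_l$. Thus all the $T_l$ have the same nonzero eigenvalues, and the nonzero eigenvalues of $P'$ are all their $k$th roots, with multiplicities.

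Let $\Lambda\ne0,1$ be an eigenvalue of the $T_l$, and let $\psi$ be its principal argument, so that $\psi^2<10$. Let $\lambda$ be the $k$th root with modulus $\rho=|\Lambda|^{1/k}$ and argument $\psi/k$. By \eqref{Espec} and \eqref{Estrat}, $\varphi(\lambda)\le C$. Therefore
\[
1-\rho\le1-\rho^2\le C|1-\lambda|^2\le C(1-\rho)^2+C\psi^2/k^2 .
\]
There are two cases. If $1-\rho\ge1/(2C)$, we call $\Lambda$ small. Then $|\Lambda|\le\exp(-k/(2C))\le1/2$, and $\varphi(\Lambda)\le3$. Otherwise we call $\Lambda$ large. Then $1-\rho\le2C\psi^2/k^2$, so $\psi\neq0$ and
\[
1-|\Lambda|\le2C\psi^2/k\le M^{-10}/8 .
\]
In this case $|1-\Lambda|^2\ge4|\Lambda|\sin^2(\psi/2)\ge\psi^2/3$, and $\varphi(\Lambda)\le12C/k\le3$. Note also that $\varphi(0)=1$.

If a large eigenvalue existed, Lemma~\ref{Lper} would apply to every $T_l$ with the same $\Lambda$, and hence with the same $d$. Then $P$ would be divisible. So all eigenvalues $\Lambda\neq0,1$ are small.

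We now evaluate the sum in \eqref{Espec}. The $k$th roots of unity contribute nothing. Among the other $n-k$ eigenvalues of $P'$, each zero contributes $1$, and the $k$ roots of a small $\Lambda$ contribute
\[
\sum_{\lambda^k=\Lambda}\varphi(\lambda)=k\varphi(\Lambda)\ge k(1-2|\Lambda|).
\]
This proves the lower bound on $\bar\nu(P')$.

Finally, let $P'\succeq P$ and apply the above with $C=1$. The inequality $\varphi(\lambda)\le1$ means that $\rho\ge\cos(\psi/k)>1/2$, so no eigenvalue is small either. Hence $\bar\nu(P')=n-k=\bar\nu(P)$. The quadratic form $\nu(\cdot,P)-\nu(\cdot,P')$ is nonnegative and has trace zero, so it vanishes. Thus $P$ is admissible.
\end{proof}

\begin{thm}\label{T4}
Fix $\varepsilon\in(0,1)$. Given a stratified sampler $P$ on $n$ states with rational entries, it is NP-hard to distinguish between the following two cases.
\begin{enumerate}[1.]
\item There is a $P'\succ P$ with $\bar\nu(P')\le\bar\nu(P)/n^{1-\varepsilon}$.
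\item $P$ is admissible, and every $P'$ with $\nu(f,P')\le n^{1-\varepsilon}\nu(f,P)$ for all $f$ has $\bar\nu(P')\ge0.99\,\bar\nu(P)$.
\end{enumerate}
\end{thm}

\begin{proof}
Take an instance $a_1,\dotsc,a_{3m},B$ of 3-PARTITION in unary. Choose a prime $d$ with $m\le d\le2m$, and put $M=dB$ and $k=(160M^{11})^{\lceil1/\varepsilon\rceil}$. The first stratum has states of weights $a_1,\dotsc,a_{3m}$, together with $d-m$ states of weight $B$. Each of the other $k-1$ strata has $d$ states of weight $B$. Let $\pi$ be proportional to the weights.

Every stratum has total weight $M$. The number of states is $n=kd+2m$, which is polynomial in the size of the instance. Also $2k\le n\le kM$ and $n^\varepsilon\ge160M^{11}$. Since $d$ is prime, the sampler is divisible if and only if the first stratum can be divided into $d$ sets of weight $B$. This happens exactly when the instance has a solution.

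If it has a solution, the finer sampler $P'$ has $\bar\nu(P')=n-kd=2m$, whereas $\bar\nu(P)=n-k\ge n/2$. Since $4m\le n^\varepsilon$, the first case holds. If it has no solution, put $C=n^{1-\varepsilon}$. Then $C\le kM/n^\varepsilon\le k/(160M^{10})$, and Theorem~\ref{T3} gives the second case.
\end{proof}

\begin{rmk}
The graph of the sampler in this proof depends only on $m$, $d$ and $k$, and not on whether the instance has a solution. So, unlike in the reversible case, the graph of a chain does not determine whether it is admissible.
\end{rmk}

\section{Conclusion}

For a reversible chain, the results of \citet{Peskun}, \citet{SGS}, \citet{CH} and \citet{WC} decide admissibility from the graph, and they supply an explicit small improvement whenever one exists. We have shown that neither feature survives without reversibility. The general problem is $\ER$-complete, and the attainable gains can reproduce the solution set of any polynomial system in the unit cube. The reason is that a few states of tiny probability, with minimal commute times, impose exact linear constraints on every better chain, while the comparison of variances supplies the quadratic ones. For stratified sampling with many strata, a uniform improvement exists only when the strata can all be split into the same number of equal parts, and this makes even very large improvements NP-hard to detect. We do not know the complexity of finding the uniform improvement with the smallest average variance when the given chain is reversible.

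\section*{Reference}

\end{document}
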